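# BOUNDS OF OPTIMAL ORDER FOR THE LOSS OF STRONG LEVITIN-POLYAK WELL-POSEDNESS UNDER NONCOMPACT CONTRACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized quasi-variational inclusion problems whose constraint mapping is an $L$-contraction for the Hausdorff distance. Its values are bounded, closed and convex, with Hausdorff measure of noncompactness at most $\kappa$. We assume that the problems with frozen constraint have a regular solution mapping and that the data are 1-Lipschitz in the test variable. In a Hilbert space, $\varepsilon$-approximate solutions then exist for every
$$\varepsilon>\kappa\sqrt{2\ln\tfrac1{1-L}-2L}.$$
Examples with a linear objective show that this bound is optimal up to an absolute factor, for all $0<L<1$ and $\kappa>0$, in every infinite-dimensional Hilbert space. For problems posed on a whole reflexive space with the metric approximation property, the worst-case order is $\kappa\ln\frac1{1-L}$. As an application, a strongly monotone quasi-variational inequality can be unsolvable, or uniquely solvable and ill-posed, however small $L$ and $\kappa>0$ are.

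*2020 Mathematics Subject Classification*: 49J40, 49K40, 47H08, 47H09.

*Key words and phrases*: Quasi-variational inclusion, Strong Levitin-Polyak well-posedness, Multivalued contraction, Measure of noncompactness, Minimal displacement.

## 1. Introduction

Well-posedness in the sense of Tykhonov [16] and of Levitin and Polyak [10] (for short, LP) requires approximate solutions to approach exact ones. For generalized quasi-variational inclusion problems (for short, (GQVIP)) it was developed in [18, 19, 20]. Wang, Huang and Wong [20] considered a continuous constraint mapping $K$ with compact values. Under closedness and compactness assumptions on the other data, they characterized strong LP well-posedness in the generalized sense by two conditions on the approximating solution sets:
$$\Omega(\varepsilon)\ne\emptyset\ \text{ for all }\varepsilon>0,\qquad \mu(\Omega(\varepsilon))\to0\ \text{ as }\varepsilon\to0. \tag{1.1}$$
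Here $\mu$ is the Kuratowski measure. In finite dimensions they allowed closed values, and showed that well-posedness reduces to solvability once some $\Omega(\varepsilon)$ is nonempty and bounded.

In infinite dimensions, constraint sets are seldom compact, and other hypotheses are used to obtain solutions. Kanzow and Steck [8] work with weak Mosco continuity. Nesterov and Scrimali [12] and Wachsmuth [17] obtain unique solvability of strongly monotone problems when the *projection* onto $K(x)$ has a small Lipschitz constant in $x$. Kunze and Monteiro Marques [9] use the weaker requirement that $K$ be a contraction for the *Hausdorff distance*, but they add a compactness condition. One may therefore ask whether a small Hausdorff Lipschitz constant can replace compactness and, if it cannot, by how much (1.1) can fail.

A related line of work concerns the minimal displacement $\inf\|x-s(x)\|$ of a single-valued mapping; see Goebel [6], Furi and Martelli [5], and Lin and Sternfeld [11]. For mappings that are $L$-contractions up to an additive error $\kappa$, iteration gives the bound $\kappa/(1-L)$; see Phu and Truong [14]. The classical Galerkin method for condensing mappings (see [13]) leads to the same blow-up as $L\to1$.

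In this paper we measure the failure of both conditions in (1.1) when $K$ is an $L$-contraction whose closed convex values have noncompactness at most $\kappa$. For the second condition an elementary argument gives the exact worst case $\kappa/(1-L)$. The first condition is much more stable. Under assumptions (A1) and (A2) below, which cover continuous monotone operators bounded by 1, the infimum of the attainable tolerances has worst-case order
$$\kappa\sqrt{\ln\tfrac1{1-L}-L}\quad\text{in Hilbert spaces.}$$
Over all reflexive spaces with the metric approximation property, with a nonexpansive retract as domain, the order is $\kappa\ln\frac1{1-L}$.

The upper bounds (Theorem 3.1) come from averaging many Galerkin projections. The lower bounds (Theorem 3.3) combine many copies of the Benyamini-Sternfeld retraction [2] at different scales, in such a way that their displacements accumulate while their noncompactness does not. To our knowledge, both the logarithmic bounds and the examples are new. Section 4 treats equilibrium problems and quasi-variational inequalities.

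## 2. Preliminaries

All spaces are real. The closed unit ball of a Banach space $E$ is $B_E$, and $\mathcal H$ denotes the Hausdorff distance. A multivalued mapping $K$ is *u.s.c.* if $\{x:K(x)\subseteq V\}$ is open for every open $V$. It is *continuous* if it is also lower semi-continuous, and *closed* if its graph is closed.

**Definition 2.1.** ([1]) The Hausdorff measure of noncompactness of a bounded set $A\subseteq E$ is
$$\chi(A)=\inf\{r>0: A\subseteq N+rB_E\text{ for some finite }N\subseteq E\}.$$

It satisfies $\chi\le\mu\le2\chi$. It does not change when one takes the convex hull or adjoins finitely many points.

**Definition 2.2.** $E$ has the *metric approximation property* (for short, MAP) if, for every finite $N\subseteq E$ and every $\delta>0$, there is a linear operator $P$ of finite rank with $\|P\|\le1$ and $\|Pv-v\|\le\delta$ for all $v\in N$.

**Lemma 2.1.** ([7]) *For nonempty bounded closed convex sets $A,A'\subseteq E$,*
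$$\mathcal H(A,A')=\sup_{\|a\|_*=1}|\sigma_A(a)-\sigma_{A'}(a)|,\qquad\text{where }\ \sigma_A(a)=\sup_{u\in A}\langle a,u\rangle .$$

**Lemma 2.2.** ([2]) *The unit sphere of $\ell_2$ is a Lipschitz retract of its unit ball.*

Put $H=\ell_2$. Composing such a retraction with the projection onto $B_H$, we fix a $\lambda$-Lipschitz mapping $\rho:H\to H$, with $\lambda\ge1$, such that
$$\|\rho(w)\|=1\ \text{ for all }w,\qquad \rho(w)=w/\|w\|\ \text{ for }\|w\|\ge1.$$
Since $\rho(-\rho(w))=-\rho(w)$, the images of $w$ and $-\rho(w)$ are at distance 2. Hence
$$\|w+\rho(w)\|\ge2/\lambda,\quad\forall\,w\in H. \tag{2.1}$$

**Lemma 2.3.** ([3]) *Let $C$ be a nonempty bounded closed convex subset of a reflexive space. Let $g:C\times C\to\mathbb R$ satisfy $g(x,x)=0$ and $g(x,u)+g(u,x)\le0$. Suppose that $g$ is upper semi-continuous in its first variable, and convex and continuous in its second. Then*
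$$\{z\in C:g(z,u)\ge0,\ \forall u\in C\}=\{z\in C:g(u,z)\le0,\ \forall u\in C\}\neq\emptyset .$$

## 3. Strong LP Well-posedness for (GQVIP) with Contractive Constraints

Throughout, $E$ is a reflexive Banach space and $X\subseteq E$ is a nonempty closed convex set admitting a nonexpansive retraction $\pi:E\to X$. This covers $X=E$, and every nonempty closed convex subset of a Hilbert space.

Let $Y$ be a nonempty closed subset of a Hausdorff topological vector space, and let $Z$ be another such space. Let $K:X\to2^X$, $T:X\to2^Y$ and $G:X\times Y\times X\to2^Z$, and let $e:X\to Z$ be continuous. We consider the problem of [20], with its additional constraint set $X_0$ equal to $X$.

(GQVIP): Find $x\in K(x)$ for which some $y\in T(x)$ satisfies $0\in G(x,y,u)$ for all $u\in K(x)$.

Its solution set is $S$. For $\varepsilon>0$, put
$$\Omega(\varepsilon)=\{x\in X: d(x,K(x))\le\varepsilon,\ \exists\,y\in T(x)\ \forall\,u\in K(x):\ 0\in G(x,y,u)+[0,\varepsilon]e(x)\}.$$

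**Definition 3.1.** ([20]) A sequence $\{x_n\}$ is *approximating* if $x_n\in\Omega(\varepsilon_n)$ for some $\varepsilon_n\to0$. (GQVIP) is *strongly LP well-posed in the generalized sense* if $S\ne\emptyset$ and each approximating sequence has a cluster point in $S$. It is *strongly LP well-posed* if, in addition, $S$ is a singleton.

**Definition 3.2.** The *threshold* of (GQVIP) is $\varepsilon_0=\inf\{\varepsilon>0:\Omega(\varepsilon)\ne\emptyset\}$.

Thus the first condition in (1.1) says that $\varepsilon_0=0$.

**Definition 3.3.** Let $0<L<1$ and $\kappa\ge0$. We call $K$ an *$(L,\kappa)$-contraction* if its values are nonempty, bounded, closed and convex, and
$$\mathcal H(K(x),K(x'))\le L\|x-x'\|,\qquad\chi(K(x))\le\kappa,\qquad\forall\,x,x'\in X.$$
A *regular submapping* of $K$ is a mapping $\Phi$ with nonempty convex values $\Phi(x)\subseteq K(x)$ such that $x_n\to x$, $z_n\rightharpoonup z$ and $z_n\in\Phi(x_n)$ imply $z\in\Phi(x)$.

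We shall use two assumptions.

**(A1)** $K$ has a regular submapping $\Phi$ consisting of solutions of the problems with frozen constraint. That is, for each $z\in\Phi(x)$ there is $y\in T(z)$ with $0\in G(z,y,u)$ for all $u\in K(x)$.

**(A2)** $G(x,y,u)\subseteq G(x,y,u')+[0,\|u-u'\|]\,e(x)$ for all $x,u,u'\in X$ and $y\in T(x)$.

A function $g:X\times X\to\mathbb R$ defines a *scalar problem*: take $Z=\mathbb R$, $e=1$, $T(x)=Y$ a singleton, and $G=g-\mathbb R_+$. The inclusion in $\Omega(\varepsilon)$ then reads $g(x,u)\ge-\varepsilon$, and (A2) says that $g(x,\cdot)$ is 1-Lipschitz.

When $g(x,u)=\ell(u-x)$ with $\ell\in E^*$ and $\|\ell\|=1$, we speak of the *linear problem* $(K,\ell)$. For an $(L,\kappa)$-contraction it satisfies (A1) and (A2). Indeed, one can take for $\Phi(x)$ the set of minimizers of $\ell$ on $K(x)$, since the minimal value is continuous in $x$.

Let $K$ be an $(L,\kappa)$-contraction and put $\tilde K=K\circ\pi$. With $b=\sup\{\|u\|:u\in\tilde K(0)\}$ we have
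$$\|z\|\le b+L\|x\|,\quad\forall\,z\in\tilde K(x). \tag{3.1}$$
Moreover, $A\subseteq N+rB_E$ implies $\tilde K(A)\subseteq\tilde K(N)+LrB_E$. Therefore
$$\chi(\tilde K(A))\le L\chi(A)+\kappa\quad\text{for every bounded }A\subseteq E. \tag{3.2}$$

We begin with the second condition in (1.1). For $\kappa=0$ the argument is the familiar one for fixed point sets of multivalued contractions; compare [15].

**Property 3.1.** *If $K$ is an $(L,\kappa)$-contraction, then $\Omega(\varepsilon)$ is bounded and*
$$\chi(\Omega(\varepsilon))\le\frac{\kappa+\varepsilon}{1-L}.$$

*Proof.* By (3.1), $\|x\|\le(b+\varepsilon)/(1-L)$ on $\Omega(\varepsilon)$. Since $\Omega(\varepsilon)\subseteq\tilde K(\Omega(\varepsilon))+\varepsilon B_E$, the estimate follows from (3.2). ∎

**Example 3.1.** Equality can hold for a uniquely solvable problem. Let $E=X=H$ with orthonormal basis $\{f_n\}$, and let $\Gamma$ be the linear operator with $\Gamma f_n=f_n/n$. Put
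$$K(x)=Lx+\kappa B_H,\qquad g(x,u)=\|\Gamma u\|-\|\Gamma x\|.$$
Testing with $u=Lx$ shows that $S=\{0\}$. For $t=(\kappa+\varepsilon)/(1-L)$ we have $tf_n\in\Omega(\varepsilon)$ for all large $n$. Hence $\chi(\Omega(\varepsilon))=t$.

We turn to the first condition. Put
$$\Lambda(L)=\sqrt{2\ln\frac1{1-L}-2L},$$
so that $\Lambda(L)/L\to1$ as $L\to0$.

**Property 3.2.** *Let $\Phi$ be a regular submapping of an $(L,\kappa)$-contraction $K$, and let $\Delta=\inf\{\|x-z\|:x\in X,\ z\in\Phi(x)\}$.*

(i) *If $E$ is a Hilbert space, then $L\Delta\le\kappa\Lambda(L)$.*

(ii) *If $E$ has the MAP, then $L\Delta\le2\kappa\ln\frac1{1-L}$.*

*Proof.* If $z\in\Phi(\pi x)$, then $\|\pi x-z\|\le\|x-z\|$. Replacing $K$ and $\Phi$ by $K\circ\pi$ and $\Phi\circ\pi$, we may therefore assume that $X=E$.

Fix an integer $J\ge1$ and $\eta>0$. For a tuple $\mathbf P=(P_1,\dots,P_J)$ of finite rank operators of norm at most 1, put
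$$\bar P=\frac1J\sum_{i=1}^JP_i,\qquad U(\mathbf P)=\{z\in E:z\in\Phi(\bar Pz)\}.$$
By (3.1), $U(\mathbf P)\subseteq r_*B_E$, where $r_*=b/(1-L)$. The mapping $x\mapsto\bar P\Phi(x)$ sends the finite-dimensional ball $r_*B_E\cap\bar P(E)$ into itself and has nonempty convex values. Its graph is closed, by reflexivity and the regularity of $\Phi$. Kakutani's fixed point theorem gives $U(\mathbf P)\ne\emptyset$.

For $1\le k\le J$ let
$$\theta_k=\frac{J-k+1}{J},\qquad r_k=\frac{\kappa}{1-L\theta_k}+\eta .$$

*Claim.* Given $P_1,\dots,P_{k-1}$, there are a finite set $N_k$ and $\delta_k\in(0,\eta)$ such that $U(\mathbf P)\subseteq N_k+r_kB_E$ whenever $\|P_iv-v\|\le\delta_k$ for all $v\in N_k$ and $i\ge k$.

For a finite set $N$ and $\delta>0$, let $U(N,\delta)$ be the union of the sets $U(\mathbf P)$ over all $P_k,\dots,P_J$ that move each point of $N$ by at most $\delta$. This set shrinks as $N$ grows and $\delta$ decreases. Let $\bar r=\inf_{N,\delta}\chi(U(N,\delta))$ and take any $r>\bar r$.

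Choose $N,\delta$ with $\chi(U(N,\delta))<r$. After enlarging $N$, we have
$$U(N,\delta)\subseteq N+rB_E, \tag{3.3}$$
and this remains true for every smaller $\delta$. Let $z\in U(\mathbf P)$ for one of the tuples defining $U(N,\delta)$, and pick $v\in N$ with $\|z-v\|\le r$. Then
$$\Big\|\bar Pz-\frac1J\sum_{i<k}P_iz-\theta_kv\Big\|\le\frac1J\sum_{i\ge k}\|P_iz-v\|\le\theta_k(r+\delta).$$
The operators $P_1,\dots,P_{k-1}$ are fixed, so all these points $\bar Pz$ lie within $\theta_k(r+\delta)$ of one compact set. As $z\in K(\bar Pz)$, (3.2) yields
$$\bar r\le\chi(U(N,\delta))\le L\theta_k(r+\delta)+\kappa .$$
Letting $\delta\to0$ and then $r\to\bar r$, we get $\bar r\le\kappa/(1-L\theta_k)<r_k$. Now (3.3) with $r=r_k$ proves the claim.

Choose $(N_1,\delta_1),P_1,(N_2,\delta_2),P_2,\dots$ in this order, so that $\|P_kv-v\|\le\delta_i$ for all $v\in N_i$ and $i\le k$. In case (i), take for $P_k$ the orthogonal projection onto the span of $N_1\cup\dots\cup N_k$. In case (ii), use the MAP. Let $z\in U(\mathbf P)$. Then $d(z,N_k)\le r_k$ for every $k$, and
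$$\Delta\le\|z-\bar Pz\|=\Big\|\frac1J\sum_{k=1}^J(z-P_kz)\Big\|.$$

In case (i), $\|z-P_kz\|\le r_k$. Since the projections are nested, $\langle z-P_iz,z-P_kz\rangle=\|z-P_kz\|^2$ for $i\le k$. Hence $\Delta^2\le J^{-2}\sum_k(2k-1)r_k^2$. Letting $\eta\to0$ and $J\to\infty$ gives
$$\Delta^2\le2\kappa^2\int_0^1\frac{1-\theta}{(1-L\theta)^2}\,d\theta=\frac{\kappa^2\Lambda(L)^2}{L^2}.$$

In case (ii), $\|z-P_kz\|\le2r_k+\eta$. The same limits give
$$\Delta\le2\kappa\int_0^1\frac{d\theta}{1-L\theta}=\frac{2\kappa}L\ln\frac1{1-L}.\qquad∎$$

**Remark 3.1.** With $J=1$ this is the usual Galerkin argument, and in case (i) it gives only $\Delta\le\kappa/(1-L)$.

**Theorem 3.1.** *Let $K$ be an $(L,\kappa)$-contraction and assume* (A1) *and* (A2).

(i) *If $E$ is a Hilbert space, then $\varepsilon_0\le\kappa\Lambda(L)$.*

(ii) *If $E$ has the MAP, then $\varepsilon_0\le2\kappa\ln\frac1{1-L}$.*

*Proof.* Let $\varepsilon$ exceed the stated bound. By Property 3.2 there are $x\in X$ and $z\in\Phi(x)$ with $\mathcal H(K(x),K(z))\le L\|x-z\|<\varepsilon$. In particular, $d(z,K(z))<\varepsilon$.

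Take $y\in T(z)$ as in (A1). For $u'\in K(z)$, choose $u\in K(x)$ with $\|u-u'\|<\varepsilon$. By (A2),
$$0\in G(z,y,u)\subseteq G(z,y,u')+[0,\varepsilon]e(z).$$
Thus $z\in\Omega(\varepsilon)$. ∎

For compact values, the conclusions of [20, Theorems 3.4 and 3.5] hold in infinite dimensions.

**Theorem 3.2.** *Let $K$ be an $(L,0)$-contraction, let $T$ be u.s.c. with compact values, and let $G$ be closed. Then (GQVIP) is strongly LP well-posed in the generalized sense if and only if $S\neq\emptyset$, and strongly LP well-posed if and only if $S$ is a singleton. If $E$ has the MAP and* (A1), (A2) *hold, then $S\ne\emptyset$.*

*Proof.* The mapping $K$ is continuous and compact-valued. For such $K$, $T$ and $G$ on a complete space, [20, Theorem 3.2] states that well-posedness in the generalized sense is equivalent to (1.1). The second condition in (1.1) holds by Property 3.1. The first holds if $S\ne\emptyset$, and also under the hypotheses of Theorem 3.1(ii). ∎

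We now construct problems with a large threshold. The first step turns a fixed point problem into a linear problem, by placing the moving point at the apex of a cone.

**Property 3.3.** *Let $W$ be a reflexive space, $s:W\to W$ a $\beta$-Lipschitz mapping, and $D$ an $(L,\kappa)$-contraction on $W$ such that*
$$s(w)+B_W\subseteq D(w)\subseteq s(w)+MB_W,\quad\forall\,w\in W.$$
*Let $h>0$ satisfy $\beta h/\sqrt{1+h^2}\le L$. On $X=E=W\times\mathbb R$, with norm $(\|w\|^2+t^2)^{1/2}$, put*
$$K(w,t)=\operatorname{co}\big(\{(s(w),0)\}\cup(D(w)\times\{h\})\big),\qquad\ell(w,t)=t.$$
*Then $K$ is an $(L,\kappa)$-contraction, and the linear problem $(K,\ell)$ has*
$$\varepsilon_0\ge\frac{\inf_w\|w-s(w)\|}{1+2M/h}.$$

*Proof.* The values of $K$ are convex and weakly compact, and $\chi(K(w,t))\le\kappa$. For a functional $(a,\tau)$ with $\|a\|_*^2+\tau^2=1$,
$$\sigma_{K(w,t)}(a,\tau)=\max\{\langle a,s(w)\rangle,\ \sigma_{D(w)}(a)+\tau h\}.$$
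The second entry is $L$-Lipschitz in $w$. If $\|a\|_*\ge h|\tau|$, it is the larger entry for every $w$, because $\sigma_{D(w)}(a)\ge\langle a,s(w)\rangle+\|a\|_*$. Otherwise $\|a\|_*<h/\sqrt{1+h^2}$, and the first entry is $L$-Lipschitz as well. By Lemma 2.1, $K$ is $L$-Lipschitz.

Every $(w',t')\in K(w,t)$ satisfies
$$\|w'-s(w)\|\le Mt'/h. \tag{3.4}$$
Let $(w,t)\in\Omega(\varepsilon)$. Testing with the apex gives $t\le\varepsilon$. Some $(w',t')\in K(w,t)$ lies within $\varepsilon$ of $(w,t)$, so $t'\le2\varepsilon$. By (3.4), $\|w-s(w)\|\le(1+2M/h)\varepsilon$. ∎

**Example 3.2.** Take $W=H$, $s=-\rho$, $D\equiv2B_H$, $M=3$ and $h=L/\lambda$. By (2.1) and Property 3.3, for every $L\in(0,1)$ we obtain a linear problem with an $(L,2)$-contraction and
$$\varepsilon_0\ge\frac{2/\lambda}{1+6\lambda/L}\ge\frac{2L}{7\lambda^2}.$$

This has the right order unless $L$ is close to 1. For such $L$ we use $J$ copies of $\rho$. Let $\nu^*$ be one of the following norms on $\mathbb R^J$:
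$$\text{(a)}\quad\nu^*(\alpha)=\Big(\sum_k\alpha_k^2\Big)^{1/2},\qquad\qquad\text{(b)}\quad\nu^*(\alpha)=\max_{1\le m\le J}\sum_{k\le m}2^{k-m}|\alpha_k|.$$
Let $\nu$ be the dual norm. Both $\nu$ and $\nu^*$ are monotone in the absolute values of the coordinates.

Let $W_J=H^J$ with $\|w\|=\nu(\|w_1\|,\dots,\|w_J\|)$. Its dual norm is $\|a\|_*=\nu^*(\|a_1\|,\dots,\|a_J\|)$. In case (b), $\|\cdot\|_\infty\le\nu^*\le2\|\cdot\|_\infty$, and hence $\frac12\|\cdot\|_1\le\nu\le\|\cdot\|_1$. Thus the number $n_J=\nu(1,\dots,1)$ satisfies
$$n_J=\sqrt J\ \text{ in case (a)},\qquad J/2\le n_J\le J\ \text{ in case (b)}.$$

**Property 3.4.** *Let $q=52\lambda$ and $J\ge1$, and suppose that $(4q)^J\le1/(1-L)$. In either case, there is a linear problem on $W_J\times\mathbb R$ whose constraint is an $(L,4)$-contraction with bounded range and whose threshold is at least $n_J/30$.*

*Proof.* Put $R_k=J^2q^k$ for $1\le k\le J$. The hypothesis and the inequality $J^2\le4^{J-1}$ give
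$$L\ge3/4,\qquad\lambda/R_k\le1/52,\qquad(1-L)R_k\le1/4. \tag{3.5}$$
For $w\in W_J$, let $p_k$ be the projection of $w_k$ onto $R_kB_H$, and let $v_k=-\rho(p_k/R_k)$. Write $p=(p_k)$ and $v=(v_k)$, and define
$$V_j(w)=\{0\}^{j-1}\times\big(3B_H-p_j/R_j\big)\times\{v_{j+1}\}\times\dots\times\{v_J\},\quad1\le j\le J,$$
$$s(w)=Lp+v,\qquad D(w)=Lp+B_{W_J}+\operatorname{co}\bigcup_{j=1}^JV_j(w).$$

*Step 1: the values of $D$.* They are convex and weakly compact, and they all lie in one ball. Each $V_j(w)$ has only one noncompact factor and lies in a ball of radius 3. Hence $D(w)$ lies within distance 4 of a polytope, and $\chi(D(w))\le4$.

Since $\|v_1+p_1/R_1\|\le2$, we have $v\in V_1(w)$. Points of $V_j(w)$ have norm at most $4n_J$, while $\|v\|=n_J\ge1/2$. Therefore
$$s(w)+B_{W_J}\subseteq D(w)\subseteq s(w)+7n_JB_{W_J}.$$

*Step 2: the displacement of $s$.* The $k$-th component of $w-s(w)$ is $w_k-Lp_k+\rho(p_k/R_k)$. If $\|w_k\|\ge R_k$, its norm is $\|w_k\|-LR_k+1\ge1$. If $\|w_k\|<R_k$, its norm is at least $1-(1-L)R_k\ge1/2$. Hence
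$$\|w-s(w)\|\ge n_J/2,\quad\forall\,w\in W_J.$$

*Step 3: $D$ is $L$-Lipschitz.* Fix $a$ with $\|a\|_*=1$ and put $\alpha_k=\|a_k\|$. Then $\sigma_{D(w)}(a)=1+\max_j\psi_j(w)$, where
$$\psi_j(w)=L\sum_k\langle a_k,p_k\rangle+3\alpha_j-\frac{\langle a_j,p_j\rangle}{R_j}+\sum_{k>j}\langle a_k,v_k\rangle .$$
Suppose that $j$ attains the maximum at some $w$. For $k>j$,
$$0\le\psi_j(w)-\psi_k(w)\le4\alpha_j+\sum_{j<i\le k}\alpha_i-2\alpha_k .$$
Thus $\alpha_k\le4\alpha_j+\sum_{j<i<k}\alpha_i$, and induction gives
$$\alpha_k\le2^{k-j+1}\alpha_j,\quad\forall\,k>j. \tag{3.6}$$
Condition (3.6) does not involve $w$. So the maximum may be taken over the fixed set of indices satisfying (3.6), and it suffices to show that $\psi_j$ is $L$-Lipschitz for each such $j$.

Since $w_k\mapsto p_k$ is nonexpansive,
$$|\psi_j(w)-\psi_j(w')|\le\sum_kc_k\|w_k-w'_k\|\le\nu^*(c)\,\|w-w'\|,$$
where
$$c_k=L\alpha_k\ \ (k<j),\qquad c_j=\Big(L-\frac1{R_j}\Big)\alpha_j,\qquad c_k=\Big(L+\frac\lambda{R_k}\Big)\alpha_k\ \ (k>j).$$
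We show that the decrease in coordinate $j$ outweighs all the later increases.

In case (a), (3.5) gives $2L-1/R_j\ge1$ and $2L+\lambda/R_k\le3$. By (3.6),
$$\sum_kc_k^2-L^2\le-\frac{\alpha_j^2}{R_j}+3\lambda\sum_{k>j}\frac{\alpha_k^2}{R_k}\le\frac{\alpha_j^2}{R_j}\Big(-1+\frac{48\lambda}{q-4}\Big)\le0 .$$
In case (b), the sum $\sum_{k\le m}2^{k-m}(c_k-L\alpha_k)$ vanishes for $m<j$. For $m\ge j$, (3.6) shows that it is at most
$$\frac{2^{j-m}\alpha_j}{R_j}\Big(-1+2\lambda\sum_{l\ge1}\Big(\frac4q\Big)^l\Big)=\frac{2^{j-m}\alpha_j}{R_j}\Big(-1+\frac{8\lambda}{q-4}\Big)\le0 .$$
In both cases $\nu^*(c)\le L$. By Lemma 2.1, $D$ is an $(L,4)$-contraction.

*Step 4: the cone.* The mapping $s$ is $\beta$-Lipschitz with $\beta=L+\lambda/R_1=L+1/(52J^2)$. Hence
$$(\beta/L)^2\le1+J^{-2}\le1+n_J^{-2}.$$
Property 3.3 therefore applies with $h=n_J$ and $M=7n_J$. By Step 2, $\varepsilon_0\ge(n_J/2)/15$. ∎

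The next theorem shows that both parts of Theorem 3.1 have the optimal order.

**Theorem 3.3.** *There are an absolute constant $c>0$ and a separable reflexive space $E_*$ with the MAP such that the following hold for all $0<L<1$ and $\kappa>0$.*

(i) *On every infinite-dimensional Hilbert space $X=E$ there is a linear problem $(K,\ell)$ with $\varepsilon_0\ge c\,\kappa\Lambda(L)$.*

(ii) *On $X=E_*$ there is a linear problem $(K,\ell)$ with $\varepsilon_0\ge c\,\kappa\ln\frac1{1-L}$.*

*In both cases $K$ is an $(L,\kappa)$-contraction with bounded range.*

*Proof.* Replacing $K$ by $x\mapsto tK(x/t)$, $t>0$, preserves $L$ and multiplies both $\kappa$ and $\varepsilon_0$ by $t$. So we may take $\kappa=4$.

It is also enough to construct the problem on the range of a linear projection $\Pi$ of norm 1. Indeed, if $x$ is an $\varepsilon$-approximate solution of $(K\circ\Pi,\ell\circ\Pi)$, then $\Pi x$ is one of $(K,\ell)$.

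In case (a), each $W_J\times\mathbb R$ is isometric to $\ell_2$, and so is such a range in every infinite-dimensional Hilbert space. For (ii), let $E_*$ be the $\ell_2$-sum over $J\ge1$ of the spaces $W_J\times\mathbb R$ of case (b). It is separable and reflexive. Its coordinate projections have norm 1, so it has the MAP. Its first summand is $H\times\mathbb R$.

If $L<1-1/(4q)$, then $\Lambda(L)$ and $\ln\frac1{1-L}$ are at most an absolute multiple of $L$. Example 3.2 then proves both assertions.

Otherwise let $J\ge1$ be the integer part of $\ln\frac1{1-L}\big/\ln(4q)$. Then
$$J\ge\frac{\ln\frac1{1-L}}{2\ln(4q)}\ge\frac{\Lambda(L)^2}{4\ln(4q)} .$$
Property 3.4 gives $\varepsilon_0\ge\sqrt J/30$ in case (a) and $\varepsilon_0\ge J/60$ in case (b). ∎

The constraint mappings just constructed are closed and lower semi-continuous. They are not u.s.c., whereas those of [20] are. This is unavoidable for moving noncompact convex constraints, as we now show. The proof uses the known principle that the new points of a u.s.c. mapping must accumulate; see [4].

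**Property 3.5.** *If an $(L,\kappa)$-contraction $K$ is u.s.c. and has a noncompact value, then $K$ is constant.*

*Proof.* Let $K(x_1)$ be noncompact. It suffices to show that $K(x_1)\subseteq K(x_0)$ for every $x_0\in X$. Then all values are noncompact, and the reverse inclusion follows by symmetry.

Suppose that $z\in K(x_1)\setminus K(x_0)$. Shrinking a separated sequence in $K(x_1)$ towards $z$, we find $\delta>0$ and $z_n\in K(x_1)$ with
$$\|z_n-z_m\|\ge3\delta\ \ (n\ne m),\qquad d(z_n,K(x_0))\ge2\delta.$$
Put $x_t=(1-t)x_0+tx_1$ and $\phi_n(t)=d(z_n,K(x_t))$ for $t\in[0,1]$. By the Arzelà-Ascoli theorem we may assume that $\phi_n\to\phi$ uniformly. Then $\phi(0)\ge2\delta$ and $\phi(1)=0$.

Let $\tau$ be the largest point with $\phi(\tau)=\delta$, and let $t_k\to\tau$ with $\tau<t_k\le1$. As $\phi(t_k)<\delta$, there are $n_1<n_2<\cdots$ and $u_k\in K(x_{t_k})$ with
$$\|u_k-z_{n_k}\|<\min\{\delta,\phi_{n_k}(\tau)\}.$$
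The set $\{u_k\}$ is separated, hence closed, and it misses $K(x_\tau)$. It meets every $K(x_{t_k})$, which contradicts upper semi-continuity at $x_\tau$. ∎

**Remark 3.2.** We do not determine the best constant $c$, and we make no claim about the threshold in spaces without the MAP.

## 4. Applications

### 4.1. LP well-posedness for monotone equilibrium problems

Let $g:X\times X\to\mathbb R$ and consider the corresponding scalar problem.

(EP): Find $x\in K(x)$ such that $g(x,u)\ge0$ for all $u\in K(x)$.

**Theorem 4.1.** *Let $K$ be an $(L,\kappa)$-contraction. Assume that, for all $x,u\in X$,*

(i) *$g(x,x)=0$ and $g(x,u)+g(u,x)\le0$;*

(ii) *$g(\cdot,u)$ is upper semi-continuous;*

(iii) *$g(x,\cdot)$ is convex and 1-Lipschitz.*

*Then the bounds of Theorem 3.1 hold for (EP). By Theorem 3.3, they are optimal for this class up to an absolute factor.*

*Proof.* Assumption (A2) follows from (iii). Put
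$$\Phi(x)=\{z\in K(x):g(z,u)\ge0,\ \forall u\in K(x)\}.$$
By Lemma 2.3, this set is nonempty and convex.

Let $x_n\to x$, $z_n\rightharpoonup z$ and $z_n\in\Phi(x_n)$. Since $d(z_n,K(x))\to0$ and $K(x)$ is closed and convex, $z\in K(x)$. Given $u\in K(x)$, choose $u_n\in K(x_n)$ with $u_n\to u$. Then
$$g(u,z_n)\le-g(z_n,u)\le-g(z_n,u_n)+\|u_n-u\|\le\|u_n-u\|.$$
The function $g(u,\cdot)$ is weakly lower semi-continuous, so $g(u,z)\le0$. By Lemma 2.3, $z\in\Phi(x)$, and (A1) holds.

Finally, the linear problems of Theorem 3.3 satisfy (i)-(iii). ∎

### 4.2. LP well-posedness for quasi-variational inequalities

Let $E$ be a Hilbert space and let $T:X\to B_E$ be single-valued and continuous. Consider the scalar problem with $g(x,u)=\langle T(x),u-x\rangle$.

(QVI): Find $x\in K(x)$ such that $\langle T(x),u-x\rangle\ge0$ for all $u\in K(x)$.

**Theorem 4.2.** *If $K$ is an $(L,\kappa)$-contraction, then (QVI) has $\varepsilon_0\le\kappa\Lambda(L)/L$. If $T$ is also monotone, then $\varepsilon_0\le\kappa\Lambda(L)$.*

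*Proof.* Let $\Phi(x)$ be the set of minimizers of $\langle T(x),\cdot\rangle$ on $K(x)$. The minimal value is continuous in $x$, and $\langle T(x_n),z_n\rangle\to\langle T(x),z\rangle$ whenever $x_n\to x$ and $z_n\rightharpoonup z$. Hence $\Phi$ is a regular submapping of $K$.

If $z\in\Phi(x)$ and $\|x-z\|\le\varepsilon$, then $x\in\Omega(\varepsilon)$. The first bound now follows from Property 3.2(i), and the second from Theorem 4.1. ∎

The simplest strongly monotone operators are $T(x)=\gamma(x-\bar x)$ with $\gamma>0$ and $\bar x\in E$. For these, (QVI) asks that $x$ be the point of $K(x)$ nearest to $\bar x$. The lower bound holds even for this problem.

**Theorem 4.3.** *Let $E$ be an infinite-dimensional Hilbert space, $0<L<1$ and $\kappa>0$. There are a closed ball $X$, an $(L,\kappa)$-contraction $K$ on $X$, and an operator $T(x)=\gamma(x-\bar x)$ with $\gamma>0$ and $T(X)\subseteq B_E$, such that (QVI) has*
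$$\varepsilon_0\ge\frac c2\,\kappa\Lambda(L).$$
*In particular, (QVI) has no solution.*

*Proof.* Take $K$ and $\ell=\langle a,\cdot\rangle$ from Theorem 3.3(i), and let $X=rB_E$ contain the range of $K$. For $\eta>0$ put $T(x)=(a+\eta x)/(1+\eta r)$.

On $X$ we have $\|T(x)\|\le1$ and $\|T(x)-a\|\le2\eta r$. Thus an $\varepsilon$-approximate solution of (QVI) is an $(\varepsilon+4\eta r^2)$-approximate solution of $(K,\ell)$. It remains to choose $\eta$ with $4\eta r^2\le\frac c2\kappa\Lambda(L)$. ∎

Our last example shows that the equivalence between unique solvability and well-posedness in Theorem 3.2 also fails for these operators, for every $L\in(0,1)$ and $\kappa>0$.

**Example 4.1.** Let $\Gamma$ and $\{f_n\}$ be as in Example 3.1, and let $P$ be the projection of $H$ onto $B_H$. Apply Property 3.3 with
$$W=H,\qquad s=(I-\Gamma)\circ P,\qquad D\equiv2B_H,\qquad M=3,\qquad h=L.$$
This gives an $(L,2)$-contraction $K$ on $E=H\times\mathbb R$, which we restrict to $X=3B_E$. Put $\bar x=(0,-3/L)$ and $T(x)=\gamma(x-\bar x)$, with $\gamma>0$ so small that $T(X)\subseteq B_E$.

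Let $x=(w,t)$ and $z=(s(w),0)$. Since $\|s(w)\|\le1$, (3.4) gives, for every $u=(w',t')\in K(x)$,
$$\langle z-\bar x,u-z\rangle=\langle s(w),w'-s(w)\rangle+3t'/L\ge0.$$
So $z$ is the point of $K(x)$ nearest to $\bar x$. The solutions of (QVI) are therefore the points $(w,0)$ with $w=s(w)$, and hence $S=\{0\}$.

The point $x_n=(f_n,0)$ is at distance $1/n$ from the apex of $K(x_n)$. As $T$ is Lipschitz and $X$ is bounded, $\{x_n\}$ is an approximating sequence. It has no convergent subsequence, so (QVI) is not strongly LP well-posed, even in the generalized sense. Rescaling replaces $\kappa=2$ by any $\kappa>0$.

## References

1. J. Banaś and K. Goebel, *Measures of Noncompactness in Banach Spaces*, Marcel Dekker, New York, 1980.
2. Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.*, **88** (1983), 439-445.
3. E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123-145.
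4. S. Dolecki and S. Rolewicz, Metric characterizations of upper semicontinuity, *J. Math. Anal. Appl.*, **69** (1979), 146-152.
5. M. Furi and M. Martelli, On the minimal displacement of points under α-Lipschitz maps in normed spaces, *Boll. Un. Mat. Ital. (4)*, **9** (1974), 791-799.
6. K. Goebel, On the minimal displacement of points under Lipschitzian mappings, *Pacific J. Math.*, **45** (1973), 151-163.
7. L. Hörmander, Sur la fonction d'appui des ensembles convexes dans un espace localement convexe, *Ark. Mat.*, **3** (1955), 181-186.
8. C. Kanzow and D. Steck, Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods, *SIAM J. Optim.*, **29** (2019), 3174-3200.
9. M. Kunze and M. D. P. Monteiro Marques, On parabolic quasi-variational inequalities and state-dependent sweeping processes, *Topol. Methods Nonlinear Anal.*, **12** (1998), 179-191.
10. E. S. Levitin and B. T. Polyak, Convergence of minimizing sequences in conditional extremum problems, *Soviet Math. Dokl.*, **7** (1966), 764-767.
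11. P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.*, **93** (1985), 633-639.
12. Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.*, **31** (2011), 1383-1396.
13. W. V. Petryshyn, On the approximation-solvability of equations involving A-proper and pseudo-A-proper mappings, *Bull. Amer. Math. Soc.*, **81** (1975), 223-312.
14. H. X. Phu and T. V. Truong, Invariant property of roughly contractive mappings, *Vietnam J. Math.*, **28** (2000), 275-290.
15. J. Saint Raymond, Multivalued contractions, *Set-Valued Anal.*, **2** (1994), 559-571.
16. A. N. Tykhonov, On the stability of the functional optimization problem, *USSR Comput. Math. Math. Phys.*, **6(4)** (1966), 28-33.
17. G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, *Calc. Var. Partial Differential Equations*, **59** (2020), Article 82.
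18. S. H. Wang and N. J. Huang, Levitin-Polyak well-posedness for generalized quasi-variational inclusion and disclusion problems and optimization problems with constraints, *Taiwanese J. Math.*, **16** (2012), 237-257.
19. S. H. Wang, N. J. Huang and D. O'Regan, Well-posedness for generalized quasi-variational inclusion problems and for optimization problems with constraints, *J. Global Optim.*, **55** (2013), 189-208.
20. S. H. Wang, N. J. Huang and M. M. Wong, Strong Levitin-Polyak well-posedness for generalized quasi-variational inclusion problems with applications, *Taiwanese J. Math.*, **16** (2012), 665-690.
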